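# Semidefinite representability of monotone tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** A tensor complementarity problem is monotone when its tensor is strictly positive semidefinite on the nonnegative orthant. We ask when this hypothesis can be tested exactly by a semidefinite program. We prove that the cone of such tensors of order $m$ and dimension $n$ has a semidefinite representation, of any size, if and only if $m\le 3$ or $n\le 2$. In these cases a sum-of-squares test is already exact. For even $m$, and any convex set with nonempty interior in place of the orthant, a representation exists if and only if $m=2$ or $n\le 2$. Combining the method with known results on sos-convexity, we show that the convex forms of even degree $m$ on $\mathbb R^n$ have a representation in exactly one further case, $(m,n)=(4,3)$.

**Keywords** tensor complementarity problem, monotone, strictly positive semidefinite tensor, spectrahedral shadow, sum of squares

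**MSC(2020)** 90C33, 90C22, 14P10

## 1 Introduction

Given a real tensor $\mathcal A$ of order $m$ and dimension $n$ and a vector $q$, the tensor complementarity problem (TCP) asks for $x\ge0$ with $\mathcal Ax^{m-1}+q\ge0$ and $x^{\mathrm T}(\mathcal Ax^{m-1}+q)=0$. Zhang, Sun and Luan [14] call $\mathcal A$ *strictly positive semidefinite* on a set $\Omega$ if $\mathcal Ax^{m-1}$ is monotone on $\Omega$. Their solvability theory and their Newton-type method assume this property for $\Omega=\mathbb R^n_+$.

They verify it example by example. In [14, Example 6.1], for instance, the quadratic form of the Jacobian is shown to be nonnegative by a sum-of-squares identity. Looking for such an identity is a semidefinite program. This suggests the question studied here: for which $(m,n)$ does this test, or any other semidefinite program, recognize exactly the strictly positive semidefinite tensors?

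The closest earlier work concerns symmetric tensors on $\mathbb R^n$, for which monotonicity means convexity of the form $\mathcal Ax^m$. Ahmadi and Parrilo [3] and Ahmadi, Blekherman and Parrilo [1] showed that, for even $m$, the sum-of-squares test for convexity is exact if and only if $m=2$, $n\le2$ or $(m,n)=(4,3)$. Leon et al. [11] developed sum-of-squares hierarchies for monotonicity in polynomial games. These results concern particular tests. The NP-hardness of deciding convexity [2] does not answer our question either, since we fix $(m,n)$ and allow programs of any size.

Semidefinite representations of all sizes have been excluded for nonnegative forms outside Hilbert's cases by Scheiderer [13], for separable states beyond dimension $3\times2$ by Fawzi [8], and for copositive matrices of size at least five by Bodirsky, Kummer and Thom [5]. We borrow the rescaling idea of [8, 13] and the use of fractional powers from [5]. The additional difficulty is that a symmetrized Jacobian obeys the Saint-Venant compatibility equations. Its point and direction variables therefore cannot be transformed independently. On the orthant, we let the compatibility equation degenerate. On other domains, we rescale near pairs whose point and direction coincide, and we restrict to a subspace on which the fractional powers are constant.

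Our results are as follows.

- On $\mathbb R^n_+$, a semidefinite representation exists if and only if the sum-of-squares test is exact, and this happens if and only if $m\le3$ or $n\le2$ (Theorem 4.5).
- For even $m\ge4$ and $n\ge3$, there is one tensor, strictly monotone on $\mathbb R^n$, that no valid semidefinite test accepts in every coordinate system. This settles the question for even $m$ on every convex set with nonempty interior (Theorem 5.3). In particular, the theorem of [1] fails without symmetry.
- For even $m$, the convex forms on $\mathbb R^n$ have no semidefinite representation outside the cases found in [1, 3] (Theorem 5.4).

Section 2 fixes notation, and Section 3 develops a limiting argument for sums of squares. Section 4 treats the orthant, and Section 5 treats other domains and symmetric tensors. Section 6 concludes.

## 2 Preliminaries

Let $m\ge2$, and let $\mathbb R^{[m,n]}$ be the space of real tensors of order $m$ and dimension $n$. For $\mathcal A\in\mathbb R^{[m,n]}$, put
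$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^{\mathrm T}\mathcal Ax^{m-1}.$$
Every homogeneous polynomial map of degree $m-1$ from $\mathbb R^n$ to itself arises in this way. For a polynomial map $F$ with Jacobian $JF$, define
$$b_F(x,y)=y^{\mathrm T}JF(x)y.$$
We write $b_{\mathcal A}$ when $F(x)=\mathcal Ax^{m-1}$.

A *domain* is a convex set with nonempty interior. By [14, Proposition 2.2] and continuity, $F$ is monotone on a domain $\Omega$ if and only if $b_F\ge0$ on $\Omega\times\mathbb R^n$.

**Definition 2.1.** For a domain $\Omega\subseteq\mathbb R^n$, let $M_{m,n}(\Omega)$ be the closed convex cone of tensors that are strictly positive semidefinite on $\Omega$. As in [14], $\mathcal A$ is *strictly positive definite* on $\Omega$ if $\mathcal Ax^{m-1}$ is strictly monotone there.

For an invertible matrix $P$, let $\mathcal A^P$ be the tensor obtained by substituting $P$ in every argument of the multilinear form $\mathcal A$. Then
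$$b_{\mathcal A^P}(x,y)=b_{\mathcal A}(Px,Py).$$
The set of all $\mathcal A^P$ is the *orbit* of $\mathcal A$.

**Definition 2.2.** A set is a *spectrahedral shadow*, or has a *semidefinite representation*, if it is a linear image of $\{w:L(w)\succeq0\}$ for an affine map $L$ into real symmetric matrices.

We abbreviate "sum of squares of real polynomials" to *sos*. The following facts are known.

**Proposition 2.3.**

(a) *Linear images, linear preimages and linear sections of spectrahedral shadows are spectrahedral shadows. So are their closures* [9].

(b) *The sos polynomials of bounded degree in a fixed number of variables form a closed cone, which is a spectrahedral shadow.*

(c) *If $p=\sum_jq_j^2$ for real Laurent polynomials $q_j$, then every exponent of every $q_j$ lies in one half of the Newton polytope of $p$* [12].

(d) *A nonnegative polynomial that is homogeneous in $x\in\mathbb R^2$ and is a quadratic form in $y$ is sos* [7, Section 7].

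We use basic properties of semialgebraic functions from [4]. We also use a consequence of compactness:

$(*)$ If $g$ and $h\ge0$ are continuous on a compact set, and $g>0$ wherever $h=0$, then $g+Ch>0$ for all large $C$.

## 3 Sums of squares and their limits

The first lemma is the factorization principle of Gouveia, Parrilo and Thomas [10], in the semialgebraic form used in [8, 13]. We include its proof for completeness.

**Lemma 3.1.** *Let $K$ be a nonempty spectrahedral shadow. Let $\lambda_z$, $z\in X$, be a semialgebraic family of linear functionals that are nonnegative on $K$. Then there is a semialgebraic map $v:X\to\mathbb R^r$ such that, for each $a\in K$, some matrix $Q\succeq0$ satisfies*
$$\lambda_z(a)=v(z)^{\mathrm T}Qv(z),\qquad\forall z\in X.$$

*Proof.* Write $K=\pi(S)$ with $S=\{w:L(w)\succeq0\}$. If $w_0$ lies in the relative interior of $S$, then $\ker L(w_0)\subseteq\ker L(w)$ on the affine hull of $S$. Restricting to this hull and removing the common kernel, we may assume $L(w_0)\succ0$.

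By semidefinite duality, there are $Z(z)\succeq0$ and $c(z)\ge0$ with
$$\lambda_z(\pi w)=\operatorname{tr}(Z(z)L(w))+c(z)$$
on the affine hull. They can be chosen semialgebraically in $z$. For $w\in S$, the right-hand side is $\|Z(z)^{1/2}L(w)^{1/2}\|_F^2+c(z)$. Let $v(z)$ consist of $\sqrt{c(z)}$ and the entries of $Z(z)^{1/2}$. □

The next lemma is a form of the classical Puiseux and Abhyankar–Jung expansions.

**Lemma 3.2.** *Let $U\subseteq\mathbb R^l$ be nonempty, open and semialgebraic, where $l=0$ is allowed. Let $v:(0,1)^k\times U\to\mathbb R^r$ be semialgebraic. Then there are $a_0\in U$ and positive integers $d$, $\nu$ and $w_1<\dots<w_k$ with the following property. For every polynomial map $h(\varepsilon,z')$ into $\mathbb R^l$,*
$$v\big(\varepsilon^{w_1}z_1,\dots,\varepsilon^{w_k}z_k,\ a_0+\varepsilon h(\varepsilon,z')\big)=\sum_{j\ge-\nu}c_j(z,z')\varepsilon^j,\tag{3.1}$$
*where the entries of $c_j$ are real polynomials in $z_1^{\pm1/d},\dots,z_k^{\pm1/d}$ and $z'$. For fixed $z>0$ and $z'$, the series converges and (3.1) holds for all small $\varepsilon>0$.*

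*Proof.* Outside a proper algebraic set, each component $v_i(\tau,a)$ is continuous and is a root of a polynomial in one variable, with coefficients in $\mathbb R[\tau,a]$ and nonzero discriminant. Choose a nonzero polynomial $\Delta(\tau,a)$ that vanishes on these exceptional sets and is divisible by all the discriminants and leading coefficients.

Take $N>\deg\Delta$, and substitute $\tau_1=s_1$ and $\tau_j=s_j\tau_{j-1}^N$ for $j>1$. The exponent of $s_j$ in $\tau^\alpha$ becomes $\alpha_j+N\alpha_{j+1}+\dots+N^{k-j}\alpha_k$. Among the exponents occurring in $\Delta$, the lexicographically smallest $(\alpha_k,\dots,\alpha_1)$ minimizes all these numbers. Hence
$$\Delta=s^\beta\Delta_1(s,a),\qquad \Delta_1(0,\cdot)\not\equiv0.$$
Choose $a_0\in U$ with $\Delta_1(0,a_0)\ne0$.

Consider the product of $k$ small punctured complex discs and a small polydisc about $a_0$. Over this set, the roots of each polynomial form a finite unramified covering. The fundamental group is $\mathbb Z^k$, so the roots become single-valued and holomorphic after a substitution $s_j=\eta_j^d$.

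A root multiplied by the leading coefficient is bounded. Thus a root multiplied by a suitable monomial in $\eta$ is bounded, and it extends holomorphically to a neighborhood of $(0,a_0)$. By continuity, $v_i$ equals a single root on the connected real region where $\eta>0$. Its expansion has real coefficients because $v_i$ is real there.

Finally, put $w_1=d$, $w_j=d+Nw_{j-1}$ and $z_0=1$. The substitutions $\eta_j=\varepsilon(z_j/z_{j-1}^N)^{1/d}$ and $a=a_0+\varepsilon h$ give $\tau_j=\varepsilon^{w_j}z_j$ and prove (3.1). □

The third lemma allows us to pass to a limit even when the Gram matrices are unbounded.

**Lemma 3.3.** *Let $R$ be a linear space of real functions on a set $X$. Suppose that*
$$u(\varepsilon,z)=\sum_{j\ge-\nu}u_j(z)\varepsilon^j,\qquad u_j\in R^r,$$
*converges for each $z\in X$ and all small $\varepsilon>0$. If $Q_\varepsilon\succeq0$ and $u(\varepsilon,z)^{\mathrm T}Q_\varepsilon u(\varepsilon,z)\to p(z)$ pointwise as $\varepsilon\downarrow0$, then $p$ is a sum of squares of elements of $R$.*

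*Proof.* Regard $u(z)=u(\cdot,z)$ as a vector over the field of convergent Laurent series. Let $s$ be the dimension of the span of these vectors. The case $s=0$ is trivial. Otherwise, choose $s$ coordinates on which this span projects injectively.

In these coordinates, the determinants of $u(z_1),\dots,u(z_s)$ have order at least $-s\nu$ in $\varepsilon$. Choose $z_1,\dots,z_s$ giving a nonzero determinant of least order. Cramer's rule gives
$$u(z)=\sum_{i=1}^sc_i(\varepsilon,z)u(z_i),$$
and by minimality no $c_i$ has a pole at $\varepsilon=0$. The numerator of $c_i$ is linear in $u(z)$, and its denominator does not depend on $z$. Therefore $c_i(0,\cdot)$ is a finite real linear combination of entries of the $u_j$, so it belongs to $R$.

The positive semidefinite matrices $H_\varepsilon=(u(\varepsilon,z_i)^{\mathrm T}Q_\varepsilon u(\varepsilon,z_j))_{i,j}$ have convergent diagonals. Along a sequence $\varepsilon\downarrow0$, they converge to some $H\succeq0$. It follows that $p(z)=c(0,z)^{\mathrm T}Hc(0,z)$ for every $z$. □

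## 4 Monotone tensors on the nonnegative orthant

For a domain $D\subseteq\mathbb R^2$, let $N_k(D)$ be the closed cone of polynomial maps $\mathbb R^2\to\mathbb R^2$ of degree at most $k$ that are monotone on $D$. We first show that $N_3(\mathbb R^2_+)$ is not a spectrahedral shadow, and then transfer this result to tensors.

**Example 4.1.** Put
$$U=x_1+2x_2+3,\qquad V=x_1+x_2-2,\qquad W=x_2-1,$$
and
$$S(x)=\begin{pmatrix}W^2+V^2&UW\\UW&U^2-V^2\end{pmatrix}.$$
On $\mathbb R^2_+$ we have $U\ge|V|+|W|$. The diagonal entries and $\det S=V^2(U^2-V^2-W^2)$ are therefore nonnegative, so $S\succeq0$ there. Define
$$p(x,\theta)=(1,\theta)S(x)(1,\theta)^{\mathrm T}=(W+\theta U)^2+(1-\theta^2)V^2.\tag{4.1}$$

**Lemma 4.2.** *For no positive integer $d$ is $p$, on $\mathbb R^3_{++}$, a sum of squares of real polynomials in $x_1^{\pm1/d}$, $x_2^{\pm1/d}$ and $\theta^{\pm1/d}$.*

*Proof.* Suppose it is, and let $q^2$ be one of the squares. By Proposition 2.3(c), the exponents of $(x_1,x_2)$ in $q$ lie in the triangle
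$$T=\{\alpha\ge0:\alpha_1+\alpha_2\le1\}.$$
The polynomial $p$, and hence $q$, vanishes on the arc
$$x_1=2-s,\qquad x_2=s,\qquad \theta=\frac{1-s}{5+s},\qquad 0<s<1.\tag{4.2}$$

Write $q=\sum_\chi q_\chi$, grouping terms by the class $\chi$ of their $x$-exponent modulo $\mathbb Z^2$. Continue the identity $q=0$ on (4.2) analytically in $s\in\mathbb C\setminus\{-5,0,1,2\}$. A loop winding once around $2$ alone multiplies $x_1^{1/d}$ by $e^{2\pi i/d}$ and fixes $x_2^{1/d}$ and $\theta^{1/d}$. A loop around $0$ alone acts in the same way on $x_2^{1/d}$. Averaging against the characters of $(\mathbb Z/d\mathbb Z)^2$ shows that each $q_\chi$ vanishes on (4.2).

Two distinct points of $T$ are congruent modulo $\mathbb Z^2$ only if both are vertices. Thus, for $\chi\ne0$, we have $q_\chi=x^\alpha\psi(\theta)$ with a single exponent $\alpha$. Since $\theta$ runs through an interval on (4.2), $\psi=0$.

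Consequently, every $q$ is affine in $x$ for fixed $\theta>0$. So $p(\cdot,2)$ is a sum of squares of affine functions and is nonnegative on all of $\mathbb R^2$. This contradicts $p((0,-1),2)=-27$. □

The matrix $S$ is not a symmetrized Jacobian. The next proof shows that it is a limit of rescaled symmetrized Jacobians of monotone maps.

**Lemma 4.3.** *The cone $N_3(\mathbb R^2_+)$ is not a spectrahedral shadow.*

*Proof.* For $0<\delta\le1/2$, define
$$T^\delta=\begin{pmatrix}S_{11}&\delta^{-1}S_{12}\\ \delta^{-1}S_{12}&\delta^{-2}\big(S_{22}+(\delta-2\delta^2)x_1^2\big)\end{pmatrix}.$$
This matrix is positive semidefinite on $\mathbb R^2_+$. Since $\partial_2^2S_{11}=4$, $\partial_1^2S_{22}=0$ and $\partial_1\partial_2S_{12}=1$, it satisfies the Saint-Venant equation
$$\partial_2^2T^\delta_{11}+\partial_1^2T^\delta_{22}=2\partial_1\partial_2T^\delta_{12}.\tag{4.3}$$

Choose polynomials $g_i$ of degree at most three with $\partial_ig_i=T^\delta_{ii}$. By (4.3),
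$$2T^\delta_{12}-\partial_2g_1-\partial_1g_2=\phi(x_1)+\psi(x_2)$$
for polynomials $\phi,\psi$ of degree at most two. Add a primitive of $\psi$ to $g_1$ and a primitive of $\phi$ to $g_2$. The resulting map $G_\delta$ has symmetrized Jacobian $T^\delta$. Hence $G_\delta\in N_3(\mathbb R^2_+)$, and
$$b_{G_\delta}\big(x,(1,\delta\theta)\big)=p(x,\theta)+(\delta-2\delta^2)x_1^2\theta^2.\tag{4.4}$$

Suppose that $N_3(\mathbb R^2_+)$ is a spectrahedral shadow. Apply Lemma 3.1 to the functionals
$$G\longmapsto b_G\big((\tau_1,\tau_2),(1,\tau_3)\big),\qquad\tau\in(0,1)^3.$$
Then apply Lemma 3.2, with $k=3$ and $l=0$, to the resulting map $v$. Put
$$\Lambda=\operatorname{diag}(\varepsilon^{w_1},\varepsilon^{w_2}),\qquad\delta=\varepsilon^{w_1+w_3-w_2}.$$
Then $\delta\to0$ as $\varepsilon\downarrow0$. For small $\varepsilon$, the map
$$\widetilde G_\varepsilon(X)=\varepsilon^{2w_1}\Lambda^{-1}G_\delta(\Lambda^{-1}X)$$
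belongs to $N_3(\mathbb R^2_+)$. Let $Q_\varepsilon$ be its matrix in Lemma 3.1.

Fix $(x,\theta)>0$ and put $u=v(\Lambda x,\varepsilon^{w_3}\theta)$. By (4.4),
$$u^{\mathrm T}Q_\varepsilon u=b_{\widetilde G_\varepsilon}\big(\Lambda x,(1,\varepsilon^{w_3}\theta)\big)=b_{G_\delta}\big(x,(1,\delta\theta)\big)\longrightarrow p(x,\theta).$$
Lemma 3.3 now gives a representation of $p$ that Lemma 4.2 excludes. □

For $\mathcal A\in\mathbb R^{[m,3]}$, let $\rho(\mathcal A)$ be the planar map formed by the first two components of $\mathcal Ax^{m-1}$ at $x_3=1$.

**Lemma 4.4.** *Let $m\ge4$. The closure of $\rho(M_{m,3}(\mathbb R^3_+))$ is $N_{m-1}(\mathbb R^2_+)$. If $m$ is even, the closure of $\rho(M_{m,3}(\mathbb R^3))$ is $N_{m-1}(\mathbb R^2)$.*

*Proof.* Let $\Gamma$ be $\mathbb R^3_+$ or $\mathbb R^3$, respectively. Taking $x_3=1$ and $y_3=0$ in $b_{\mathcal A}$ gives one inclusion.

For the other, let $G$ belong to the planar cone, and let $G^h$ be its homogenization to degree $m-1$. Put
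$$E(x)=\nabla\sum_{j=1}^5(x_1+jx_2+j^2x_3)^m.$$
A nonzero vector annihilates at most two of the five linear forms. Thus $b_E>0$ on the compact set $\Sigma$ of pairs of unit vectors $(x,y)$ with $x\in\Gamma$.

For $\eta>0$, let $H=(G^h,0)+\eta E$. By homogeneity and continuity, $b_H>0$ on $\Sigma\cap\{y_3=0\}$. With $\sigma=x_1^{m-2}+x_2^{m-2}$, define
$$F=H+\big(0,\ 0,\ C_1x_3\sigma+C_2x_3^{m-1}\big).$$
Then
$$b_F=b_H+C_1\big(\sigma y_3^2+x_3y_3\,y^{\mathrm T}\nabla\sigma\big)+(m-1)C_2x_3^{m-2}y_3^2.$$

Apply $(*)$ on $\Sigma\cap\{x_3=0\}$ to choose $C_1$ so that the sum of the first two terms is positive there. This sum is also positive on $\Sigma\cap\{y_3=0\}$. A second application of $(*)$ gives $C_2$ with $b_F>0$ on $\Sigma$. A tensor representing $F$ belongs to $M_{m,3}(\Gamma)$, and its image under $\rho$ tends to $G$ as $\eta\downarrow0$. □

**Theorem 4.5.** *For $m\ge2$ and $n\ge1$, the following statements are equivalent:*

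(a) *For every $\mathcal A\in M_{m,n}(\mathbb R^n_+)$, the polynomial $b_{\mathcal A}((x_1^2,\dots,x_n^2),y)$ is sos.*

(b) *The cone $M_{m,n}(\mathbb R^n_+)$ is a spectrahedral shadow.*

(c) *$m\le3$ or $n\le2$.*

*Proof.* Assume (c). If $m=2$, then $b_{\mathcal A}$ is a nonnegative quadratic form in $y$. If $m=3$, then
$$b_{\mathcal A}(x,y)=\sum_ix_i\,b_{\mathcal A}(e_i,y),\tag{4.5}$$
where the $e_i$ are the coordinate vectors and each $b_{\mathcal A}(e_i,\cdot)$ is a nonnegative quadratic form. If $n\le2$, Proposition 2.3(d) applies. Thus (a) holds in all cases.

The sos condition in (a) always implies monotonicity on $\mathbb R^n_+$. Hence (a) implies (b) by Proposition 2.3(a) and (b).

Finally, suppose that (b) holds with $m\ge4$ and $n\ge3$. Setting all entries with an index greater than three equal to zero exhibits $M_{m,3}(\mathbb R^3_+)$ as a linear section of $M_{m,n}(\mathbb R^n_+)$. By Lemma 4.4 and Proposition 2.3(a), $N_{m-1}(\mathbb R^2_+)$ is a spectrahedral shadow. So is its linear section $N_3(\mathbb R^2_+)$, contrary to Lemma 4.3. □

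The existence theorem [14, Theorem 3.8] also assumes that $\mathcal Au^{m-1}>0$ for some $u\ge0$. Neither this assumption nor strict monotonicity removes the obstruction.

**Corollary 4.6.** *Let $m\ge4$ and $n\ge3$. The strictly positive definite tensors on $\mathbb R^n_+$ do not form a spectrahedral shadow. Neither do the tensors in $M_{m,n}(\mathbb R^n_+)$ with $\mathcal Au^{m-1}>0$ for some $u\ge0$.*

*Proof.* The first set is contained in the second by [14, Theorem 2.5 and Lemma 3.6]. Adding $\eta(x_1^{m-1},\dots,x_n^{m-1})$, with $\eta>0$, makes a monotone map strictly monotone on $\mathbb R^n_+$. Both sets therefore have closure $M_{m,n}(\mathbb R^n_+)$. Apply Proposition 2.3(a) and Theorem 4.5. □

**Remark 4.7.** For $m=3$, identity (4.5) reduces the hypothesis to positive semidefiniteness of $n$ matrices of size $n$. The diagonal adjustment used in [14, Example 6.5] does not replace this test. If $a_{111}=a_{122}=a_{211}=a_{222}=1$ and the other entries vanish, each diagonal entry equals the sum of the other entries in its row. Nevertheless, $b_{\mathcal A}(e_1,y)=2y_1^2+2y_1y_2$ is indefinite.

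## 5 Tensors of even order on arbitrary domains

The argument of Section 4 uses a corner of the orthant. The following necessary condition uses only an interior point of the domain.

**Lemma 5.1.** *Let $n\ge3$, and let $\Omega\subseteq\mathbb R^n$ be a domain. Suppose that a spectrahedral shadow $K\subseteq M_{m,n}(\Omega)$ contains the orbit of $\mathcal A$. Then, for all linearly independent linear forms $\ell,\ell'$, the restriction of $b_{\mathcal A}$ to each of the following affine subspaces is sos:*

(a) $\{(x,y):\ell(x)=\ell(y)=1,\ \ell'(y)-\ell'(x)=1\}$;

(b) $\{(x,y):\ell(x)=1,\ \ell(y)=0\}$.

*Proof.* A linear change of variables applied to $K$ and $\Omega$ leaves the orbit unchanged. We may therefore assume that $\Omega\supseteq B\times\{1\}$ for an open ball $B\subseteq\mathbb R^{n-1}$. Replacing $\mathcal A$ by another member of its orbit, we may also assume $\ell(x)=x_n$ and $\ell'(x)=x_1$. For (a), we must show that
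$$p(s,\xi,\zeta)=b_{\mathcal A}\big((s,\xi,1),(s+1,\zeta,1)\big),\qquad \xi,\zeta\in\mathbb R^{n-2},$$
is sos.

Apply Lemma 3.1 to the functionals
$$\mathcal B\longmapsto b_{\mathcal B}\big((a,1),(a+\tau(1,\theta),1)\big),\qquad(\tau,a,\theta)\in(0,1)\times B\times\mathbb R^{n-2}.$$
Apply Lemma 3.2, with $k=1$, to the resulting map $v(\tau,a,\theta)$. It provides a point $(a_0,\theta_0)$ and an exponent $w_1$. Put $t=\varepsilon^{w_1}$ and
$$T_t(s,\xi)=a_0+(ts,\ ts\theta_0+t^2\xi).$$
Let $P_t$ be the invertible matrix with $P_t(s,\xi,1)=(T_t(s,\xi),1)$. It sends the pair $(s,\xi,1)$, $(s+1,\zeta,1)$ to the pair with parameters
$$\tau=t,\qquad a=T_t(s,\xi),\qquad\theta=\theta_0+t(\zeta-\xi).\tag{5.1}$$

Here $\tau$ does not depend on $(s,\xi,\zeta)$, so we may take $z_1=1$ in (3.1). The value $u$ of $v$ at (5.1) is thus a Laurent series in $\varepsilon$ whose coefficients are ordinary polynomials in $(s,\xi,\zeta)$.

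Let $Q_\varepsilon$ be the matrix of $\mathcal A^{P_t^{-1}}\in K$ in Lemma 3.1. At each fixed point, $u^{\mathrm T}Q_\varepsilon u=p$ for all small $\varepsilon$. Lemma 3.3 proves (a).

For (b), apply (a) with $\ell'(x)=x_1/c$, where $c>0$. It follows that
$$c^{-2}b_{\mathcal A}\big((s,\xi,1),(s+c,c\zeta,1)\big)$$
is sos. By Proposition 2.3(b), so is its limit $b_{\mathcal A}((s,\xi,1),(1,\zeta,0))$ as $c\to\infty$. The polynomials being squared have degree at most one in $\zeta$. Homogenizing them in $\zeta$ proves (b). □

The next example adapts the cyclic pattern of Choi's biquadratic form [6] to the compatibility equations.

**Example 5.2.** Let $\mathcal A\in\mathbb R^{[4,3]}$ have the nonzero entries
$$a_{1111}=a_{2222}=a_{3333}=1,\qquad a_{1122}=a_{3311}=3,\qquad a_{2233}=2.$$
Thus
$$\mathcal Ax^3=\big(x_1^3+3x_1x_2^2,\ \ x_2^3+2x_2x_3^2,\ \ x_3^3+3x_3x_1^2\big)^{\mathrm T}.$$
Then $\mathcal A\in M_{4,3}(\mathbb R^3)$, but $\mathcal A$ violates conclusion (a) of Lemma 5.1.

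To check monotonicity, put $u_i=x_iy_i$. We have
$$b_{\mathcal A}=3(u_1+u_2+u_3)^2-2u_2u_3+3x_2^2y_1^2+2x_3^2y_2^2+3x_1^2y_3^2.$$
This is nonnegative if $u_2u_3\le0$. Otherwise, let $g=\sqrt{u_2u_3}$, so that $|u_2+u_3|\ge2g$. If $|u_1|\le g$, the first term is at least $3g^2$. If $|u_1|\ge g$, the arithmetic–geometric mean inequality bounds the sum of the last three terms below by $3\cdot18^{1/3}g^2$. In both cases $b_{\mathcal A}\ge0$.

Now take $\ell(x)=x_1+x_2$ and $\ell'(x)=x_2$. The subspace in (a) is parametrized by $x=(1-s,s,\xi)$ and $y=(-s,1+s,\zeta)$. On it,
$$b_{\mathcal A}=15s^4+2(1+s)^2\xi^2+3(1-s)^2\zeta^2+3\xi^2\zeta^2+(10s^2-2s)\xi\zeta.\tag{5.2}$$
If (5.2) were sos, it would equal $\|A+B\xi+C\zeta+D\xi\zeta\|^2$ for vectors $A,B,C,D$ of polynomials in $s$. Comparing coefficients gives
$$\|A\|^2=15s^4,\qquad\|B\|^2=2(1+s)^2,\qquad\|C\|^2=3(1-s)^2,\qquad\|D\|^2=3.$$
Hence $A,B,C,D$ are constant vectors multiplied by $s^2$, $1+s$, $1-s$ and $1$, respectively. The coefficient $2A^{\mathrm T}D+2B^{\mathrm T}C$ of $\xi\zeta$ is then even in $s$, contrary to (5.2).

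**Theorem 5.3.** *Let $m$ be even.*

(a) *If $m\ge4$ and $n\ge3$, there is a tensor $\mathcal A\in\mathbb R^{[m,n]}$, strictly positive definite on $\mathbb R^n$, such that for every domain $\Omega$, no spectrahedral shadow contained in $M_{m,n}(\Omega)$ contains the orbit of $\mathcal A$. Moreover, $b_{\mathcal A}$ is not sos.*

(b) *For any domain $\Omega\subseteq\mathbb R^n$, the cone $M_{m,n}(\Omega)$ is a spectrahedral shadow if and only if $m=2$ or $n\le2$.*

*Proof.* (a) We first find a tensor in $M_{m,3}(\mathbb R^3)$ that violates a conclusion of Lemma 5.1. For $m=4$, use Example 5.2. For $m\ge6$, consider
$$G(x)=\big(\tfrac45x_1^5+4x_1x_2^2,\ \ x_2+\tfrac13x_2^3\big)^{\mathrm T}.$$
Its form
$$b_G=4(x_1^4+x_2^2)y_1^2+8x_1x_2y_1y_2+(1+x_2^2)y_2^2$$
is nonnegative by the arithmetic–geometric mean inequality for its four square terms.

Suppose that $b_G=\sum_j(A_j(x)y_1+B_j(x)y_2)^2$. Proposition 2.3(c) gives $A_j\in\operatorname{span}\{x_1^2,x_2\}$ and $B_j\in\operatorname{span}\{1,x_2\}$. Then $b_G$ would be even in $x_1$, which is false. Thus $b_G$ is not sos. By Lemma 4.4 and Proposition 2.3(b), some $\mathcal A\in M_{m,3}(\mathbb R^3)$ has $b_{\rho(\mathcal A)}$ not sos. This tensor violates Lemma 5.1(b) with $\ell(x)=x_3$.

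In either case, pad the tensor with zeros to reach dimension $n$. Then add $\eta$ times the symmetric tensor of the form $\|x\|^m$. For small $\eta>0$, the relevant restriction is still not sos, by Proposition 2.3(b). Now $b_{\mathcal A}(x,y)>0$ whenever $x,y\ne0$, so $\mathcal A$ is strictly positive definite on $\mathbb R^n$. Lemma 5.1 gives the assertion.

(b) The orbit in (a) lies in $M_{m,n}(\mathbb R^n)\subseteq M_{m,n}(\Omega)$, which proves necessity. Sufficiency is immediate for $m=2$ or $n=1$.

Let $n=2$. By homogeneity, we may replace $\Omega$ by its closed conic hull. This is the plane, a half-plane or an invertible linear image of $\mathbb R^2_+$. Since $b_{\mathcal A}$ is even in $x$, the first two cases give the same cone of tensors, and Proposition 2.3(b) and (d) apply. The third case follows from Theorem 4.5. □

We turn to symmetric tensors. If $\mathcal A$ is symmetric and $f(x)=\mathcal Ax^m$, then $m\,b_{\mathcal A}=y^{\mathrm T}\nabla^2f(x)y$. A polynomial $f$ is *sos-convex* if the last expression is sos. We use two published results.

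- Every convex ternary quartic form is sos-convex [1].
- There are a convex ternary sextic form and a convex quaternary quartic form, each of which has a restriction to an affine hyperplane $\{\ell=1\}$ that is not sos-convex [3, Section 5].

**Theorem 5.4.** *Let $m$ be even. If $m\ge4$, $n\ge3$ and $(m,n)\ne(4,3)$, the tensor in Theorem 5.3(a) can be chosen symmetric. The cone of convex forms of degree $m$ on $\mathbb R^n$ is a spectrahedral shadow if and only if $m=2$, $n\le2$ or $(m,n)=(4,3)$.*

*Proof.* For the first assertion, it suffices to find a convex form in at most $n$ variables that violates Lemma 5.1(b), because the padding and perturbation above preserve symmetry. The quoted examples cover $m=4$, $n\ge4$ and $m=6$, $n\ge3$.

For $m\ge8$, we follow the integration construction of [3]. Put
$$p(x)=x_3^{m-8}\big(x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2\big)+\eta\|x\|^{m-2}.$$
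The bracket is Motzkin's form, which is nonnegative and not sos. For small $\eta>0$, the form $p$ is positive definite and $p(x_1,x_2,1)$ is not sos. Define
$$f_0(x)=\int_0^{x_1}\!\!\int_0^tp(r,x_2,x_3)\,dr\,dt,\qquad g(x)=(x_2^2+x_3^2)^{m/2}.$$

For unit vectors $x,y$, the nonnegative function $y^{\mathrm T}\nabla^2g(x)y$ vanishes only if $x=\pm e_1$ or $y=\pm e_1$. If $y=\pm e_1$, then $y^{\mathrm T}\nabla^2f_0(x)y=p(x)>0$. At $x=\pm e_1$, the matrix $\nabla^2f_0(x)$ is diagonal, because $f_0$ is even in each variable. Its diagonal is positive, because $x_1^{m-2}$, $x_1^{m-4}x_2^2$ and $x_1^{m-4}x_3^2$ have positive coefficients in $p$.

By $(*)$, the form $f=f_0+Cg$ is convex for large $C$. Since $\partial_1^2f=p$, it violates Lemma 5.1(b) with $\ell(x)=x_3$.

This proves the first assertion, and hence necessity in the second. For $m=2$ or $n\le2$, take the symmetric section of $M_{m,n}(\mathbb R^n)$ and apply Theorem 5.3(b). For $(m,n)=(4,3)$, apply [1] and Proposition 2.3(b). □

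## 6 Conclusions

The tensors defining monotone TCPs can be recognized exactly by a semidefinite program precisely when $m\le3$ or $n\le2$. In every other case, each semidefinite sufficient condition misses some monotone tensors. This includes each fixed level of a sum-of-squares hierarchy. For even order, the classification is the same on all convex sets with nonempty interior. On the whole space, symmetry changes it only at $(m,n)=(4,3)$.

We have not classified tensors of odd order on general domains. For symmetric tensors on the orthant, our results do not decide the case $(m,n)=(4,3)$ or the odd orders $m\ge5$ with $n\ge3$.
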